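# Sufficient Dimension Folding via Distance Covariance: A Counterexample and a Short Proof of the Sharp Statement

Claude

*Autonomous unpublished manuscript*

## Abstract

Sheng and Yuan (2020) state that the central dimension folding subspace (CDFS) uniquely maximizes distance covariance with the response, provided the projections of the predictor on the CDFS and on its complement are independent. This statement is false, so it cannot be proved at full strength. We determine the dimensions in which it holds and prove that part directly.

Under their hypotheses, one change of variables bounds the criterion at any candidate by an explicit, possibly infinite, multiple of its value at the CDFS. The multiple is best possible, even for standard normal predictors and a binary response. Consequently, the statement holds for every admissible distribution if and only if both structural dimensions equal one. When the search is confined to the true dimensions, identification and consistency hold for every admissible distribution if and only if each structural dimension is one or full.

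A different distance covariance criterion identifies the CDFS in all dimensions under the original hypotheses. We also prove asymptotic normality of the original estimator when both dimensions are one, the predictor is bounded, the response has finite variance, and the population criterion has a Hessian.

## Keywords

central dimension folding subspace, counterexample, distance covariance, sufficient dimension folding

# 1 INTRODUCTION

When a predictor is a matrix, it is natural to reduce its rows and columns separately. Li, Kim and Altman [3] formalized this idea through the central dimension folding subspace (CDFS). For vector predictors, Sheng and Yin [6, 7] proposed reducing dimension by maximizing distance covariance (DCOV; [11]). Sheng and Yuan [8] carried that proposal over to matrices. Their main result, Proposition 1, says that under an independence condition the population DCOV is maximized exactly at the CDFS. Their Propositions 2 and 3, on consistency and asymptotic normality, rest on it. We call these three statements SY1, SY2 and SY3.

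The proof of SY1 in [8] is a sketch that defers to [7]. The shortest argument we know for a statement of this kind is that of Huang, Yu and Zhang [1, Proposition 3.1], who treat vector predictors and follow Zhang and Yin [14]. It first removes independent noise from the reduced predictor, and then asserts that a linear contraction cannot increase DCOV. The first step is correct [10, Theorem 3(iii)]. The second is not: Janson [2, Example 6.10] showed that even an orthogonal projection can increase DCOV.

In this article we show that **SY1 and SY2 are false as stated**. They fail for $Y=x_{11}+\varepsilon x_{21}^2$ with suitable independent uniform predictors and small $\varepsilon>0$. We therefore cannot give a simpler proof of SY1 at full strength. We prove instead the sharp inequality that its hypotheses do imply, directly from the Fourier definition of DCOV and without any lemma of [6–8].

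The noise step is taken from the work just cited. When both structural dimensions are one, our argument is essentially the single-index argument of [6], and our first counterexample adapts Janson's mechanism. We know of no earlier statement of the sharp constant or of the resulting classification of dimensions.

Section 2 states the results, Section 3 gives two elementary examples, and Section 4 discusses their scope. Proofs are in the Appendix.

# 2 METHODOLOGY

## 2.1 Overview of CDFS

Let $X$ be a $p_l\times p_r$ random matrix, let $Z=\mathrm{vec}(X)$, and let $Y\in\mathbb R^q$. As in [8], we assume throughout that $E|Y|+E|Z|<\infty$. Let $\alpha\in\mathbb R^{p_l\times d_l}$ and $\beta\in\mathbb R^{p_r\times d_r}$ have orthonormal columns, with $d_l,d_r\ge1$. Put

$$\eta=\beta\otimes\alpha,\qquad d=d_ld_r,\qquad U=\eta^TZ,\qquad Q=I-\eta\eta^T.$$

We call the distribution of $(X,Y)$ *admissible* if the following conditions hold.

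- **(C1)** $Y\perp\!\!\!\perp X\mid\alpha^TX\beta$.
- **(C2)** Whenever $Y\perp\!\!\!\perp X\mid\tilde a^TX\tilde b$ for matrices $\tilde a,\tilde b$, we have $\mathrm{Span}(\alpha)\subseteq\mathrm{Span}(\tilde a)$ and $\mathrm{Span}(\beta)\subseteq\mathrm{Span}(\tilde b)$.
- **(C3)** $U\perp\!\!\!\perp QZ$.

These are exactly the hypotheses of SY1. The first two say that the CDFS exists and equals $\mathrm{Span}(\eta)$, and the third is the independence condition.

By (C1), the conditional law of $(Y,U)$ given $Z$ depends only on $U$. Hence (C3) gives

$$(Y,U)\perp\!\!\!\perp QZ.\tag{1}$$

Moreover, $Y$ and $U$ are dependent. Otherwise (C1) would give $Y\perp\!\!\!\perp X$, contradicting (C2) with $\tilde a=0$.

## 2.2 Sufficient dimension folding via DCOV

Let $\omega_k(dt)=c_k^{-1}|t|^{-k-1}dt$ on $\mathbb R^k$, normalized so that $\int(1-\cos t^Tx)\,\omega_k(dt)=|x|$. In particular, $c_1=\pi$. For an integrable random vector $T\in\mathbb R^k$, the squared DCOV is

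$$\mathcal V^2(Y,T)=\int g_T\,d\omega_k,\qquad g_T(t)=\int\big|Ee^{is^TY+it^TT}-Ee^{is^TY}Ee^{it^TT}\big|^2\,\omega_q(ds).$$

Its sample version is

$$\mathcal V_n^2(Y,T)=\frac1{n^2}\sum_{i,j}|T_i-T_j|R_{ij},\qquad R_{ij}=r_{ij}-\bar r_i-\bar r_j+\bar r,$$

where $r_{ij}=|Y_i-Y_j|$, and $\bar r_i$ and $\bar r$ are the row and overall means.

We use two basic facts [11, Theorems 2 and 3]. Under finite first moments, $\mathcal V^2$ is finite and vanishes exactly under independence, and $\mathcal V_n^2\to\mathcal V^2$ almost surely. It follows that $\mathcal V^2$ depends on $T$ only through pairwise distances, and that $\mathcal V^2(Y,cT)=|c|\mathcal V^2(Y,T)$.

A *candidate* is a pair $a\in\mathbb R^{p_l\times d_1}$, $b\in\mathbb R^{p_r\times d_2}$ with orthonormal columns, where $1\le d_1\le p_l$ and $1\le d_2\le p_r$. Write

$$F(a,b)=\mathcal V^2\big(Y,(b\otimes a)^TZ\big),\qquad v=F(\alpha,\beta)>0.$$

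SY1 asserts that every admissible distribution and every candidate satisfy

$$F(a,b)\le v,\quad\text{with equality if and only if }\mathrm{Span}(b\otimes a)=\mathrm{Span}(\eta).\tag{2}$$

Let $M=(b\otimes a)^T\eta$, and let $\sigma_1\ge\dots\ge\sigma_d\ge0$ be the eigenvalues of $S=(M^TM)^{1/2}$. Define

$$\kappa=\kappa(a,b)=\frac{\sigma_1^{d+1}}{\sigma_1\sigma_2\cdots\sigma_d},$$

with $\kappa=0$ if $\sigma_1=0$, and $\kappa=\infty$ if $\sigma_1>0=\sigma_d$.

**Proposition 1**

*For every admissible distribution and every candidate, $F(a,b)\le\kappa v$. If $\kappa\le1$, then (2) holds, including its equality statement.*

**Proposition 2**

*Fix $\alpha$, $\beta$, a candidate $(a,b)$, and a number $0\le K<\kappa(a,b)$. There is an admissible distribution with $Z\sim N(0,I)$ and $Y\in\{-1,1\}$ for which $F(a,b)>Kv$.*

Thus, for a given candidate, (2) follows from the hypotheses of SY1 if and only if $\kappa\le1$. In terms of dimensions, this reads as follows.

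**Corollary 1**

*Fix $\alpha,\beta,d_1,d_2$. Statement (2) holds for every admissible distribution and every candidate of size $(d_1,d_2)$ if and only if*

$$(d_l=1\ \text{ or }\ d_1=p_l)\quad\text{and}\quad(d_r=1\ \text{ or }\ d_2=p_r).\tag{3}$$

*In particular, SY1, which allows all sizes, holds for every admissible distribution if and only if $d_l=d_r=1$.*

When $d_l=d_r=1$, the proof of the inequality reduces to one line, whose first step is the removal of independent noise:

$$F(a,b)\le\mathcal V^2(Y,MU)=|a^T\alpha|\,|b^T\beta|\,v\le v.$$

## 2.3 Estimation of CDFS

The hypotheses of SY1 do permit identification by DCOV in all dimensions if the criterion is changed. Let $P=bb^T\otimes aa^T$ and define

$$G(a,b)=\mathcal V^2\big((Y,PZ),\,(I-P)Z\big).$$

This adapts a familiar idea. DCOV is minimized to separate independent components in [4], and to discard irrelevant directions in [13].

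**Proposition 3**

*For every admissible distribution, $G(\alpha,\beta)=0$. Every candidate with $G(a,b)=0$ satisfies $\mathrm{Span}(b\otimes a)\supseteq\mathrm{Span}(\eta)$. Hence the CDFS is the smallest subspace at which $G$ attains its minimum, and the only such subspace of size $(d_l,d_r)$.*

Now suppose that $(d_l,d_r)$ is known. Let $F_n$ and $G_n$ be the sample criteria computed from $n$ i.i.d. observations. Among candidates of size $(d_l,d_r)$, let $(\alpha_n,\beta_n)$ maximize $F_n$, as in [8], and let $(\tilde\alpha_n,\tilde\beta_n)$ minimize $G_n$.

## 2.4 Asymptotic properties

We call an estimator *strongly consistent* if its two projection matrices converge almost surely to $\alpha\alpha^T$ and $\beta\beta^T$.

**Proposition 4**

*(i) If $d_l\in\{1,p_l\}$ and $d_r\in\{1,p_r\}$, then $(\alpha_n,\beta_n)$ is strongly consistent for every admissible distribution.*

*(ii) For every other $(d_l,d_r)$, there is an admissible distribution for which $\mathrm{Span}(\beta_n\otimes\alpha_n)$ almost surely stays bounded away from the CDFS for large $n$.*

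*(iii) For all $(d_l,d_r)$, the estimator $(\tilde\alpha_n,\tilde\beta_n)$ is strongly consistent for every admissible distribution.*

Parts (i) and (iii) do not need the compact support assumed in SY2.

SY3 further assumes that a Lagrangian has a nonsingular Hessian [8, Assumption 2]. This is impossible when $d_l\ge2$. The $(1,2)$ and $(2,1)$ entries of the constraint $a^Ta=I$ coincide but have separate multipliers, so the Hessian has two equal rows. The same applies when $d_r\ge2$. Thus SY3 has content only when $d_l=d_r=1$.

For that case, let primes denote independent copies, and define

$$\rho(y,z)=|y-z|-E|y-Y|-E|z-Y|+E|Y-Y'|,\qquad H_y(u)=E\{|u-U|\,\rho(y,Y)\},$$

$$W=\begin{pmatrix}(I-\alpha\alpha^T)X\beta\\ (I-\beta\beta^T)X^T\alpha\end{pmatrix},\qquad\Gamma=\mathrm{cov}(W),\qquad J=\frac1\pi\int_{\mathbb R}g_U(t)\,dt.$$

**Proposition 5**

*Suppose the distribution is admissible, $d_l=d_r=1$, $X$ is bounded, $E|Y|^2<\infty$, and $J<\infty$. Choose signs so that $\alpha_n^T\alpha\ge0$ and $\beta_n^T\beta\ge0$. Then each $H_y$ has a bounded continuous derivative $\dot H_y$, and*

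$$\sqrt n\begin{pmatrix}\alpha_n-\alpha\\ \beta_n-\beta\end{pmatrix}\xrightarrow{D}N\big(0,\ \tau^2\,\Gamma(vI+2J\Gamma)^{-2}\big),\qquad\tau^2=4E\{\dot H_Y(U)^2\}.$$

The condition $J<\infty$ holds whenever $U$ has a bounded density. Unless $X$ is $1\times1$, it is also necessary for $F$ to have a Hessian at $(\alpha,\beta)$. Both facts are checked in the Appendix.

The term $2J\Gamma$ comes from the kink of $|\cdot|$ at zero. It is lost if second derivatives are taken only away from the kink, as in [8, Definition 1], so we do not claim the covariance formula given there.

# 3 ANALYTICAL STUDIES

The two examples below use only the elementary Lemmas 1–3 of the Appendix. We write $e_i$ for the $i$th coordinate vector.

*Model 1*: Let $X$ be a $3\times3$ matrix with independent entries. The entry $x_{31}$ is uniform on $[-\varepsilon,\varepsilon]$, and the others are uniform on $[-1,1]$. Let

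$$Y=x_{11}+\varepsilon x_{21}^2,\qquad\alpha=(e_1,e_2),\qquad\beta=e_1.$$

Conditions (C1) and (C3) are immediate. For $\varepsilon>0$, the gradients of the regression function span $\mathrm{Span}(\eta)$, so Lemma 2 gives (C2).

Take $a=(e_1,e_3)$ and $b=e_1$, a candidate of the true size. By Lemma 3, as $\varepsilon\to0$,

$$F(\alpha,\beta)\to\mathcal V^2\big(x_{11},(x_{11},x_{21})\big),\qquad F(a,b)\to\mathcal V^2\big(x_{11},(x_{11},0)\big).$$

The first limit is strictly smaller than the second, by Lemma 1 with noise $(0,x_{21})$. Hence $F(a,b)>F(\alpha,\beta)$ for all small $\varepsilon>0$, and SY1 fails. The candidate $a=b=e_1$, which lies inside the CDFS, has the same larger limit. So both cases distinguished in the proof in [8] fail.

Since $F_n\to F$ uniformly almost surely (Section A.3), the estimator is inconsistent in this model. As $X$ and $Y$ are bounded, SY2 fails too.

*Model 2*: Let all entries of $X$ be independent and uniform on $[-1,1]$, and put $Y_\varepsilon=x_{11}+\varepsilon x_{21}^2$. Suppose that SY1 held with $\mathcal V^2$ replaced by another criterion $\mathcal C$. For $\varepsilon>0$ it would give

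$$\mathcal C(Y_\varepsilon,x_{11})\le\mathcal C\big(Y_\varepsilon,(x_{11},x_{21})\big).$$

At $\varepsilon=0$ the CDFS shrinks, and the equality clause would give the strict reverse inequality. Therefore no criterion that is continuous under uniformly small perturbations of the response can satisfy SY1.

# 4 DISCUSSION

Under the hypotheses of [8], maximizing DCOV is guaranteed to favor the CDFS exactly in the dimensions (3). The failure elsewhere is not caused by unequal predictor scales, since Proposition 2 uses identity covariance. With $p_r=1$, that proposition therefore also applies to the covariance-standardized criterion for vector predictors in [7].

Our negative results concern guarantees over all admissible distributions. They do not contradict the simulations in [8], because (2) may hold in a particular model even when $\kappa>1$. The criterion $G$ restores identification and consistency under the original hypotheses. We have not studied its convergence rate or its computation.

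# APPENDIX A

## A.1 Proof of Proposition 1

**Lemma 1**

*Let $T,N\in\mathbb R^k$ be integrable, with $N\perp\!\!\!\perp(Y,T)$, and let $\phi_N$ be the characteristic function of $N$. Then*

$$\mathcal V^2(Y,T+N)=\int g_T\,|\phi_N|^2\,d\omega_k\le\mathcal V^2(Y,T).$$

*If equality holds and $\mathcal V^2(Y,T)>0$, then $N$ is almost surely constant.*

**Proof of Lemma 1**

Independence gives $g_{T+N}=|\phi_N|^2g_T$. In the equality case, $|\phi_N(t)|=1$ on a set of positive Lebesgue measure. For each such $t$, we have $t^T(N-N')\in2\pi\mathbb Z$ almost surely. But $\{t:t^Tx\in2\pi\mathbb Z\}$ is a null set for every $x\ne0$, so Fubini's theorem gives $N=N'$ almost surely. ∎

**Proof of Proposition 1**

Write $(b\otimes a)^TZ=MU+N$, where $N=(b\otimes a)^TQZ$. By (1), Lemma 1 and the identity $|Mu|=|Su|$,

$$F(a,b)\le\mathcal V^2(Y,MU)=\mathcal V^2(Y,SU).\tag{A1}$$

This settles the case $\kappa=0$, and there is nothing to prove when $\kappa=\infty$. Otherwise $S$ is invertible. Substituting $u=St$ and using $|S^{-1}u|\ge|u|/\sigma_1$ gives

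$$\mathcal V^2(Y,SU)=\int\frac{g_U(St)\,dt}{c_d|t|^{d+1}}=\frac1{\det S}\int\frac{g_U(u)\,du}{c_d|S^{-1}u|^{d+1}}\le\kappa v.\tag{A2}$$

This proves the inequality.

If $b\otimes a$ spans the CDFS, then $F(a,b)=v$, because pairwise distances agree. Conversely, suppose that $\kappa\le1$ and $F(a,b)=v$. Then $\kappa=1$, and (A1) and (A2) are equalities. Equality in (A1) makes $N$ constant. Equality in (A2) gives $Su=\sigma_1u$ on a set of positive measure, so $S=\sigma_1I$ and $\sigma_1=\kappa=1$. Thus $M^TM=I$, which means that $\mathrm{Span}(\alpha)\subseteq\mathrm{Span}(a)$ and $\mathrm{Span}(\beta)\subseteq\mathrm{Span}(b)$.

Suppose that some nonzero $\gamma\in\mathrm{Span}(a)$ is orthogonal to $\mathrm{Span}(\alpha)$. The columns of $\beta\otimes\gamma$ lie in $\mathrm{Span}(b\otimes a)$ and are fixed by $Q$. So $\gamma^TX\beta$ is a linear function of $N$, and is constant. Then (C1) also holds with $\tilde a=\alpha+\gamma e_1^T$ in place of $\alpha$. By (C2) and a dimension count, $\mathrm{Span}(\tilde a)=\mathrm{Span}(\alpha)$, which forces $\gamma=0$, a contradiction. Hence $\mathrm{Span}(a)=\mathrm{Span}(\alpha)$, and likewise $\mathrm{Span}(b)=\mathrm{Span}(\beta)$. ∎

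## A.2 Proof of sharpness

**Lemma 2**

*Suppose that $Z$ takes values in an open set $\Omega$ and has a positive density there. Let $Y$ be scalar, with $E(Y\mid Z)=h(Z)$ for some $h\in C^1(\Omega)$. If $Y\perp\!\!\!\perp Z\mid A^TZ$, then $\nabla h(z)\in\mathrm{Span}(A)$ for all $z\in\Omega$. In particular, (C2) holds if these gradients span $\mathrm{Span}(\eta)$.*

**Proof of Lemma 2**

Almost everywhere on $\Omega$, $h$ equals a function of $A^Tz$. If $A^Tz_0=0$, then $h(z+z_0)=h(z)$ almost everywhere on $\Omega\cap(\Omega-z_0)$, and everywhere there by continuity. Differentiating along $z_0$ gives $z_0^T\nabla h=0$.

For the last assertion, take $A=\tilde b\otimes\tilde a$. An inclusion between nonzero tensor product subspaces implies the inclusion of each factor. ∎

**Proof of Proposition 2**

Let $Z\sim N(0,I)$, and let $\varphi$ be the density of $U$. Take a nonzero real $f\in C_c^\infty(\mathbb R^d)$ with $\int f=0$, and a number $\lambda>0$. Define $Y\in\{-1,1\}$ by

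$$E(Y\mid X)=\varepsilon f(U/\lambda)/\varphi(U),$$

where $\varepsilon>0$ is small enough to keep the right side in $[-1,1]$. Conditions (C1) and (C3) hold by construction. A nonzero compactly supported function cannot be invariant along any direction, so its gradients span $\mathbb R^d$. Lemma 2 therefore gives (C2).

Since $EY=0$ and $e^{isY}=\cos s+iY\sin s$, the function $g_U(u)$ is a positive multiple of $|\hat f(\lambda u)|^2$. Put $\mathcal E(S)=\int|\hat f(St)|^2\omega_d(dt)$ and $k=d_1d_2$. With $N$ as in Section A.1, Lemma 1 and rescaling give

$$\frac{F(a,b)}v=\frac{\int|\hat f(M^Tt)|^2\,|\phi_N(t/\lambda)|^2\,\omega_k(dt)}{\mathcal E(I)}\ \longrightarrow\ \frac{\mathcal E(S)}{\mathcal E(I)}\qquad(\lambda\to\infty).$$

The limit follows from dominated convergence and the equality in (A1). It remains to choose $f$ with $\mathcal E(S)/\mathcal E(I)>K$. If $d=1$, this ratio is $\sigma_1=\kappa$ for every $f$.

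If $d\ge2$, use orthonormal coordinates in which $S=\mathrm{diag}(\sigma_1,D)$, where $D=\mathrm{diag}(\sigma_2,\dots,\sigma_d)$. Note that $\sigma_1>0$, since $\kappa>0$. Choose nonnegative, nonzero functions $\psi\in C_c^\infty(\mathbb R)$ and $\chi\in C_c^\infty(\mathbb R^{d-1})$, and let $f(x,y)=\psi^{(d)}(x)\chi(\delta y)$. Write $\Psi(s)=s^{2d}|\hat\psi(s)|^2$. Rescaling the last $d-1$ variables gives

$$\frac{\mathcal E(S)}{\mathcal E(I)}=\frac{\iint\Psi(\sigma_1s)\,|\hat\chi(Dr)|^2\,(s^2+\delta^2|r|^2)^{-(d+1)/2}\,ds\,dr}{\iint\Psi(s)\,|\hat\chi(r)|^2\,(s^2+\delta^2|r|^2)^{-(d+1)/2}\,ds\,dr}.$$

Let $\delta\downarrow0$ and apply monotone convergence to both integrals. The denominator has a finite positive limit, so the ratio tends to

$$\sigma_1^d\,\frac{\int|\hat\chi(Dr)|^2dr}{\int|\hat\chi(r)|^2dr}.$$

If $D$ is invertible, this equals $\sigma_1^d/\det D=\kappa$. If $D$ is singular, it equals $\infty=\kappa$, because $\hat\chi(0)\ne0$. Choosing $\delta$ small and then $\lambda$ large completes the proof. ∎

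**Proof of Corollary 1**

We have $M^TM=(\beta^Tbb^T\beta)\otimes(\alpha^Taa^T\alpha)$, and both factors have eigenvalues in $[0,1]$. Under (3), each factor is either $1\times1$ or an identity matrix. All the $\sigma_j$ then coincide, so $\kappa=\sigma_1\le1$ and Proposition 1 applies.

If (3) fails, say $d_l\ge2$ and $d_1<p_l$. Choose $a$ whose span contains the first column of $\alpha$ and is orthogonal to the second. Choose $b$ whose span contains the first column of $\beta$. Then $M^TM$ is nonzero and singular, so $\kappa=\infty$. Apply Proposition 2 with $K=1$. ∎

## A.3 Proof of identification and consistency

**Proof of Proposition 3**

By (1), $G(\alpha,\beta)=0$. If $G(a,b)=0$, then $(Y,PZ)\perp\!\!\!\perp(I-P)Z$. This implies $Y\perp\!\!\!\perp Z\mid PZ$, and (C2) gives the inclusion. ∎

**Lemma 3**

*Let $T$ and $T^*$ have the same dimension, and let $\mathbb P_n$ denote the sample mean. Then*

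$$|\mathcal V_n^2(Y,T)-\mathcal V_n^2(Y,T^*)|\le8\,\mathbb P_n|Y|\;\mathbb P_n|T-T^*|.$$

*Under finite first moments, the same bound holds for $\mathcal V^2$ with $E$ in place of $\mathbb P_n$. By symmetry, both bounds also hold for changes in the first argument.*

**Proof of Lemma 3**

The triangle inequality gives $|r_{ij}-\bar r_j|\le\bar r_i$ and $0\le\bar r\le2\bar r_i$. Hence $|R_{ij}|\le2\bar r_i$, and by symmetry $|R_{ij}|\le2\bar r_j$. With $\Delta_i=|T_i-T_i^*|$, the difference is at most

$$n^{-2}\sum_{i,j}(2\Delta_i\bar r_j+2\Delta_j\bar r_i)=4\bar r\,\mathbb P_n|T-T^*|.$$

Now use $\bar r\le2\mathbb P_n|Y|$. Letting $n\to\infty$ gives the population bound. ∎

**Proof of Proposition 4**

The candidates of size $(d_l,d_r)$ form a compact set. By Lemma 3 and the strong law, $F$, $G$, $F_n$ and $G_n$ are Lipschitz on this set, with constants that are almost surely bounded in $n$. Almost sure convergence on a countable dense subset therefore gives $F_n\to F$ and $G_n\to G$ uniformly, almost surely.

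Thus every limit point of $(\alpha_n,\beta_n)$ maximizes $F$, and every limit point of $(\tilde\alpha_n,\tilde\beta_n)$ minimizes $G$. Part (i) follows from Corollary 1, and part (iii) from Proposition 3. For part (ii), the proof of Corollary 1 supplies an admissible distribution with $\max F>v$, so no limit point spans the CDFS. ∎

## A.4 Proof of $\sqrt n$-consistency

We follow the standard reduction of a U-process to its linear part [9], using two general results. In both, $\theta$ ranges over a Euclidean ball centered at zero. A family of kernels $h_\theta$ is called *Lipschitz* if $|h_\theta-h_{\theta'}|\le L|\theta-\theta'|$ with $EL^2<\infty$.

**(U)** Let $h_\theta$ be a Lipschitz family of completely degenerate kernels of order $j\ge2$, with $h_0=0$. For every sequence $\delta_n\to0$, the associated U-statistics are $o_P(n^{-j/2})$ uniformly over $|\theta|\le\delta_n$. This is [9, Corollary 8], since Lipschitz families are Euclidean classes [5, Lemma 2.13].

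**(M)** Let $m_\theta$ be a Lipschitz family of functions of one observation, almost surely differentiable at $\theta=0$ with gradient $\dot m$. Suppose that $Em_\theta$ is maximized at zero and equals $Em_0-\frac12\theta^T\Lambda\theta+o(|\theta|^2)$, with $\Lambda$ positive definite. If $\theta_n\xrightarrow{P}0$ and $\theta_n$ maximizes $\mathbb P_nm_\theta$ up to $o_P(1/n)$, then $\sqrt n\,\theta_n\xrightarrow{D}N(0,\Lambda^{-1}E(\dot m\dot m^T)\Lambda^{-1})$. This is [12, Theorem 5.23].

**Proof of Proposition 5**

We may assume $EX=0$. For $\theta=(\theta_l,\theta_r)$ with $\theta_l\perp\alpha$, $\theta_r\perp\beta$ and $|\theta|\le1$, normalize $\alpha+\theta_l$ and $\beta+\theta_r$ to obtain a candidate. Write $F(\theta)$ and $F_n(\theta)$ for its criteria. Its reduced predictor is $T_\theta=c_\theta(U+N_\theta)$, where

$$N_\theta=\theta^TW+\theta_l^TX\theta_r,\qquad c_\theta=\{(1+|\theta_l|^2)(1+|\theta_r|^2)\}^{-1/2}.$$

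The variable $N_\theta$ is a linear function of $QZ$ and is bounded by a constant times $|\theta|$. By Proposition 4, the estimator eventually has a coordinate $\theta_n$, and $\theta_n\to0$ almost surely.

*Step 1: Curvature.* Lemma 1 gives

$$F(\theta)=c_\theta\Big[v-\frac1\pi\int g_U(t)\,\frac{E\{1-\cos t(N_\theta-N'_\theta)\}}{t^2}\,dt\Big].\tag{A3}$$

Use $|1-\cos z-z^2/2|\le z^2\min(1,z^2)$, the condition $J<\infty$, and dominated convergence. The bracket then equals $v-J\theta^T\Gamma\theta+o(|\theta|^2)$. Therefore

$$F(\theta)=v-\tfrac12\theta^T\Lambda\theta+o(|\theta|^2),\qquad\Lambda=vI+2J\Gamma.$$

*Step 2: Linearization.* The criterion $F_n(\theta)$ is a V-statistic in the observations $O_i=(X_i,Y_i)$, with kernel

$$h_\theta=|T_{\theta,1}-T_{\theta,2}|\,(r_{12}-r_{13}-r_{24}+r_{34}).$$

This family is Lipschitz, with $L$ a constant times $\sum_{i\le4}|Y_i|$. Put

$$m_\theta(o)=\sum_{j=1}^4E(h_\theta\mid O_j=o)-3F(\theta).$$

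Then $m_\theta$ is Lipschitz and $Em_\theta=F(\theta)$.

The V-statistic and U-statistic of $h_\theta-h_0$ differ by at most a constant times $|\theta|\,\mathbb P_n|Y|/n$. The Hoeffding projections of this kernel of orders 2, 3 and 4 are Lipschitz and vanish at $\theta=0$. So (U) gives, uniformly on shrinking neighborhoods of zero,

$$F_n(\theta)-F_n(0)=\mathbb P_n(m_\theta-m_0)+o_P(1/n).\tag{A4}$$

Maximizers of $\mathbb P_nm_\theta$ tend to zero, because $\mathbb P_nm_\theta\to F(\theta)$ uniformly and zero is the unique maximizer of $F$. Applying (A4) at such a maximizer and at $\theta_n$ shows that $\theta_n$ maximizes $\mathbb P_nm_\theta$ up to $o_P(1/n)$.

*Step 3: The gradient.* Let $\Phi_s(y)=e^{is^Ty}-Ee^{is^TY}$. The normalization of $\omega_q$ gives

$$\rho(y,z)=-\int\overline{\Phi_s(y)}\,\Phi_s(z)\,\omega_q(ds).$$

By the Cauchy–Schwarz inequality,

$$\big|E\{e^{itU}\rho(y,Y)\}\big|^2\le|\rho(y,y)|\,g_U(t).$$

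Thus the finite signed measure $E\{\rho(y,Y);\,U\in du\}$ has a square-integrable Fourier transform, and so has no atoms. Consequently $H_y$ has the bounded continuous derivative $\dot H_y(u)=E\{\mathrm{sgn}(u-U)\rho(y,Y)\}$.

By (1), for $j=1,2$,

$$E(h_\theta\mid O_j=O)=c_\theta E\{H_Y(U+N_\theta-N'_\theta)\mid O\},$$

and for $j=3,4$,

$$E(h_\theta\mid O_j=O)=F(\theta)-c_\theta E\{H_Y(U''+N''_\theta-N'_\theta)\mid O\}.$$

Dominated convergence allows differentiation at zero, where $c_\theta$ and $F$ have zero gradient. Since $EW=0$ and $W\perp\!\!\!\perp(Y,U)$, the first expression has gradient $\dot H_Y(U)W$ and the second has gradient zero. Hence

$$\dot m=2\dot H_Y(U)W,\qquad E(\dot m\dot m^T)=\tau^2\Gamma.$$

Now apply (M) on the subspace $\{\theta:\theta_l\perp\alpha,\ \theta_r\perp\beta\}$, which contains the range of $\Gamma$. The result follows because $(\alpha_n-\alpha,\beta_n-\beta)=\theta_n+O(|\theta_n|^2)$. ∎

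*The condition $J<\infty$.* Suppose that $U$ has a bounded density $p$. Applying Plancherel's theorem to $E\{\Phi_s(Y)\mid U=u\}p(u)$ and integrating in $s$ gives $J\le2\|p\|_\infty E|Y-Y'|<\infty$.

For necessity, suppose that $J=\infty$ and, say, $p_l>1$. Take a nonzero $\gamma\perp\alpha$. The last paragraph of Section A.1 shows that $\gamma^TX\beta$ cannot be constant. Fatou's lemma in (A3), at $\theta=(s\gamma,0)$, then gives $\{v-F(\theta)\}/s^2\to\infty$ as $s\to0$. So $F$ has no Hessian at $(\alpha,\beta)$.
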